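# Does Sketch-and-Precondition for Low-Rank Approximation Need a Spectral Gap? Discard the Error or Recycle It?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Lu showed that a sketch of a symmetric matrix $A$ with error $\eta$ can precondition the computation of its $k$ leading eigenvectors. Their Error-Powered Sketched Inverse Iteration (EPSI) converges locally with factor $O(\eta/(\lambda_k-\lambda_{k+1}))$, provided this factor is below one. We show that keeping the error vectors that EPSI discards removes both the gap assumption and the need for a good initial guess. A greedy version gains the factor $\eta/(\lambda_k-\lambda_{pk+1})$ in its $p$-th sweep of $k$ matrix-vector products. A block version converges at any prescribed rate, with blocks that shrink from pass to pass. For a Nyström sketch, this rate improves linearly with the sketch size and contains no spectral gap. Up to absolute constants in the count and in $\eta$, the number of products is optimal among deterministic algorithms for every gap profile. It is also optimal among randomized algorithms in the regime considered by Xu and Lu.

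## 1 Introduction

A random sketch can replace a problem by a smaller one, as in the randomized SVD [HMT11]. It can also precondition an iteration on the original problem. For least squares, the second use gives a convergence rate that is independent of the condition number [RT08].

Xu and Lu [XL25] brought the second use to low-rank approximation. Suppose the sketch provides a matrix $B$ with $0\preceq B-A\preceq\eta I$, and put $g=\lambda_k-\lambda_{k+1}$ and $c_0=1.75\sqrt2\approx2.47$. In this normalization, their main theorem assumes that

- $g>c_0\eta$,
- the leading eigenvalues are distinct, and
- the initial guess has error $O(\eta/\lambda_1)$.

It concludes that each sweep of `Lazy-EPSI` multiplies the subspace error by $c_0\eta/g$, up to higher-order terms. The gap thus sets both the required sketch size and the rate. This suggests a question.

> *Can a sketch precondition low-rank approximation at a rate that does not depend on the spectral gap, and how many products with $A$ are then necessary?*

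We answer it by recycling the sketching error. Once $A$ has been applied to a basis $Q$ of a subspace $S$, the error $G=B-A$ is known on $S$. We subtract its Nyström approximation:
$$
B[S]=\underbrace{B}_{\text{sketch}}-\underbrace{GQ\,(Q^\top GQ)^\dagger Q^\top G}_{\text{recycled error}}. \tag{1}
$$
We then apply $A$ to leading eigenvectors of $B[S]$ and enlarge $S$.

The closest earlier analysis, apart from [XL25], is that of Lin and Lindsey [LL19]. They use the compression (1) with $B\preceq A$ and retain only the latest block. They prove the asymptotic factor $\eta/(\eta+g)$, and convergence for almost every input and starting point. We retain all products and approximate $A$ *from above*. The second choice ensures that no leading eigenvector can be overlooked, which makes our bounds global and deterministic.

| Method | Gap assumption | Validity of the rate | Factor |
|---|---|---|---|
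| `Lazy-EPSI` [XL25] | $g>c_0\eta$ | local | $c_0\eta/g$ per sweep |
| Adaptive compression [LL19] | $g>0$ | asymptotic | $\eta/(\eta+g)$ per sweep |
| `Greedy-EPSI` (**this work**) | none | global | $\eta/(\lambda_k-\lambda_{pk+1})$ in sweep $p$ |
| `Window-EPSI` (**this work**) | none | global | any $\rho\le1/8$ per pass |

*Table 1. A sweep is $k$ products. A pass is one batch of products, and the early passes of `Window-EPSI` may be wider than $k$. For $g=0$, the greedy method is governed by Theorem 2.2(b),(d).*

### 1.1 Contribution

- We prove a global convergence bound for `Greedy-EPSI` that involves every gap $\lambda_k-\lambda_j$ (Theorem 2.2). It needs no initial guess, no smallness of $\eta$ and no separation of eigenvalues. It covers both absolute and relative sketching errors.
- We give a block method, `Window-EPSI`, whose rate is chosen by the user (Theorem 2.3). For a Nyström sketch it removes the factor $\lambda_k/(\lambda_k-\lambda_{k+1})$ from the rate of [XL25] (Corollary 3.1).
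- We prove matching lower bounds (Theorem 4.1). They determine the deterministic cost of refining a sketch for every gap profile. They also determine the randomized cost when at most $2k$ eigenvalues exceed $\lambda_k-2\eta$.

These results concern new variants of EPSI, in exact arithmetic. The variants need an upper bound on the sketching error and store the earlier products.

### 1.2 Preliminary

**Sketch quality.** We assume that symmetric matrices $B$ and $D\succ0$ are known, and that
$$
0\preceq B-A\preceq D\preceq\phi(A)\qquad\text{for some affine function }\phi. \tag{2}
$$
The *additive case* is $D=\eta I$, $\phi\equiv\eta$. The hypothesis $A-3\eta_0I\preceq\hat A\preceq A-\eta_0I$ of [XL25] is the additive case with $B=\hat A+3\eta_0I$ and $\eta=2\eta_0$. Their factor $3.5\sqrt2\,\eta_0/g$ then equals $c_0\eta/g$.

**Correcting an approximate matrix on a subspace.** This idea is old. One-sided corrections of finite rank underlie the Weinstein–Aronszajn method [WS72]. The SPAM method [SWTM01, BR11] corrects a cheap matrix on a growing subspace, and [HJL+19] uses Nyström corrections with limited memory. Our contribution is the rules for choosing products and their analysis. The determinant argument is inspired by analyses of greedy reduced bases [DPW13] and of optimistic linear bandits [DHK08]. Reducing the block size during an iteration is also studied in [LMS24].

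**Preconditioned eigensolvers.** With blocks of size $b>k$, the factor of [LL19] improves to $\eta/(\eta+\lambda_k-\lambda_{b+1})$, at the price of $b$ products in every step. For $k=1$, preconditioned shift-and-invert needs about $\sqrt{1+\eta/g}$ products times logarithmic factors [GSS17]. The method of [CLLY20] treats several vectors by deflation and controls their components along well-separated eigenvalues. Epperly, Park and Nakatsukasa [EPN26] analyze sketch-preconditioned LOBPCG for the smallest singular vector, assuming that the distortion is small relative to the gap.

**Krylov methods and lower bounds.** Krylov methods have gap-free guarantees and benefit from spectral decay [MM15, MMM24], but their rates do not improve with $\eta$. The lower bounds of [SER18, ZWZ+26] concern algorithms that receive no approximation of $A$.

**Notation.** The symmetric $n\times n$ matrix $A$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $v_j$. We fix $1\le k<n$ and put $V_2=[v_{k+1},\dots,v_n]$. We write $\|x\|_D^2=x^\top Dx$, and $\operatorname{dist}_D$ for the corresponding distance. Also $x_+=\max(x,0)$ and $\log_+x=(\log x)_+$. The *gap profile* is
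$$
\gamma_j=\frac{(\lambda_k-\lambda_j)_+}{\phi(\lambda_j)},\qquad 0=\gamma_1=\dots=\gamma_k\le\gamma_{k+1}\le\dots\le\gamma_n .
$$
It is monotone because $\phi>0$ on $[\lambda_n,\lambda_1]$ and $(\lambda_k-x)/\phi(x)$ has derivative $-\phi(\lambda_k)/\phi(x)^2$. For $0<\varepsilon<1$ define
$$
m(\Gamma)=\#\{j:\gamma_j<\Gamma\},\qquad
\Phi=\sum_{j=1}^n\log_+\frac1{\max(\gamma_j,\varepsilon)},\qquad
\mathcal N=\inf_{\Gamma\ge2}\Big\{m(\Gamma)+\frac{\Phi}{\log\Gamma}\Big\}. \tag{3}
$$
We have $k\le\mathcal N\le n$, and increasing the $\gamma_j$ cannot increase $\mathcal N$.

## 2 Error-Powered Sketched Inverse Iteration with Recycling

Let $(\beta,u)$ be an eigenpair of $B[S]$, where $\beta$ is not an eigenvalue of $B$. By (1),
$$
u=(B-\beta I)^{-1}(B-A)x\qquad\text{for some }x\in S .
$$
This is an EPSI step in which the corrected sketch selects the shift and the input vector. The following lemma contains everything we use about (1).

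**Lemma 2.1 (Corrected Sketch).** *The matrix $G[S]=B[S]-A$ vanishes on $S$ and satisfies $0\preceq G[S]\preceq D$. In particular $\lambda_i(B[S])\ge\lambda_i$ for all $i$. Every unit eigenvector $u$ of $B[S]$, with eigenvalue $\beta$, satisfies*
$$
\|(\beta I-A)u\|_{\phi(A)^{-1}}\le\operatorname{dist}_D(u,S),\qquad \beta-u^\top Au\le\operatorname{dist}_D(u,S)^2 . \tag{4}
$$

*Proof for Lemma.* We have $G[S]=G^{1/2}(I-\Pi)G^{1/2}$, where $\Pi$ is the orthogonal projector onto $G^{1/2}S$. This gives the first assertions.

Choose $w\in u+S$ with $\|w\|_D=\operatorname{dist}_D(u,S)$. Then $(\beta I-A)u=G[S]w$ and $\beta-u^\top Au=w^\top G[S]w$. Now use $\|D^{-1/2}G[S]D^{-1/2}\|\le1$ and $\phi(A)^{-1}\preceq D^{-1}$. ∎

The right sides of (4) can be computed without any further product. We therefore spend the next product on the eigenvector for which the relative distance is largest.

> **Algorithm 1: `Greedy-EPSI`.** Set $S_0=\{0\}$. For $t=0,1,\dots$:
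>
> 1. Compute orthonormal leading eigenvectors $U_t=[u_1,\dots,u_k]$ of $B[S_t]$, with eigenvalues $\beta_1\ge\dots\ge\beta_k$.
> 2. Put $\delta_t=\max_{i\le k}\operatorname{dist}_D(u_i,S_t)/\|u_i\|_D$. If $\delta_t\le\varepsilon$, return $U_t$.
> 3. Let $x_t$ be a maximizing $u_i$. Compute $Ax_t$ and set $S_{t+1}=S_t+\operatorname{span}(x_t)$.

### 2.1 Convergence Analysis of `Greedy-EPSI`

**Proof Sketch.** Scale each selected vector so that it has distance one from the span of its predecessors. The scaled vectors span unit volume. By (4), each has size at most about $1/\gamma_j$ along $v_j$. While the error is at least $\delta$, each also has length at most $1/\delta$. They therefore lie in an ellipsoid with decreasing axes, which cannot hold many vectors spanning unit volume.

**Theorem 2.2 (Convergence Rate of `Greedy-EPSI`).** *Assume (2).*

*(a) At every step $t$ and for every $i\le k$, the Rayleigh quotient $\theta_i=u_i^\top Au_i$ satisfies $\lambda_i-\theta_i\le\delta_t^2\phi(\theta_i)$. In the additive case,*
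$$
\|Au_i-\beta_iu_i\|\le\eta\delta_t,\qquad g\,\|V_2^\top U_t\|_F\le\sqrt k\,\eta\delta_t .
$$

*(b) If $\delta_0,\dots,\delta_{N-1}\ge\delta>0$, then $N\le n$ and*
$$
\prod_{j=1}^N\big(\gamma_j^2+s\delta^2\big)\le(1+s)^N\qquad\text{for every }s>0. \tag{5}
$$

*(c) Run the method with tolerance $0$. If $g>0$, $q\ge2$ and $qk\le n$, then*
$$
\min_{t<qk}\delta_t\le\sqrt{3q}\;\prod_{p=1}^{q-1}\frac{\phi(\lambda_{pk+1})}{\lambda_k-\lambda_{pk+1}} .
$$

*(d) With tolerance $\varepsilon\in(0,1)$, the method stops after at most $2\mathcal N$ products.*

*Proof for Theorem.* (a) We have $\beta_i\ge\lambda_i$ and $\|u_i\|_D^2\le u_i^\top\phi(A)u_i=\phi(\theta_i)$. The bounds on $\theta_i$ and on the residual follow from (4). For $j>k$,
$$
|v_j^\top(\beta_iI-A)u_i|=(\beta_i-\lambda_j)|v_j^\top u_i|\ge g\,|v_j^\top u_i| .
$$
Squaring and summing over $i$ and $j$ gives the last bound.

(b) Put $y_t=x_t/\operatorname{dist}_D(x_t,S_t)$ and $Y=[y_0,\dots,y_{N-1}]$. The first $t$ columns of $Y$ span $S_t$. Gram–Schmidt orthogonalization in the $D$ inner product therefore gives
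$$
\det(Y^\top DY)=1 .
$$
In particular $N\le n$. Also $\|y_t\|_D=1/\delta_t\le1/\delta$.

Let $H=(\lambda_kI-A)_+^2\,\phi(A)^{-1}$. The vector $y_t$ is an eigenvector of $B[S_t]$ with an eigenvalue $\beta\ge\lambda_k$. Thus $(\lambda_k-\lambda)_+\le|\beta-\lambda|$ for every real $\lambda$, and (4) gives
$$
y_t^\top Hy_t\le\|(\beta I-A)y_t\|_{\phi(A)^{-1}}^2\le1 .
$$
By Hadamard's inequality,
$$
\det\big(Y^\top(H+s\delta^2D)Y\big)\le(1+s)^N .
$$

Since $\det(Y^\top DY)=1$, the left side equals $\prod_j(\mu_j+s\delta^2)$, where $\mu_1\le\dots\le\mu_N$ are the eigenvalues of the pencil $(Y^\top HY,\,Y^\top DY)$. The min–max principle and $D\preceq\phi(A)$ give
$$
\mu_j\ \ge\ \min_{\substack{L\subset\mathbb R^n\\ \dim L=j}}\ \max_{0\ne x\in L}\frac{x^\top Hx}{x^\top\phi(A)x}=\gamma_j^2 .
$$
This proves (5).

(c) Let $\delta$ be the minimum, which we may assume positive. Apply (5) with $N=qk$ and $s=1/(q-1)$. Bound $\gamma_j\ge\gamma_{pk+1}$ for $pk<j\le(p+1)k$ and take $k$-th roots. This gives
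$$
\delta^2\prod_{p=1}^{q-1}\gamma_{pk+1}^2\le\frac{(1+s)^q}{s}=q(1+s)^{q-1}\le3q .
$$

(d) Suppose that $N$ products are made, so that $\delta_0,\dots,\delta_{N-1}>\varepsilon$. Fix $\Gamma\ge2$. If $N>m(\Gamma)$, then (5) with $s=1$ gives
$$
(N-m(\Gamma))\log\Gamma-\Phi\le\sum_{j=1}^N\log\max(\gamma_j,\varepsilon)\le\frac N2\log2\le\frac N2\log\Gamma .
$$
Hence $N\le2m(\Gamma)+2\Phi/\log\Gamma$. This bound also holds when $N\le m(\Gamma)$. ∎

**Remark.** In the additive case, some iterate obtained within $q$ sweeps satisfies
$$
\|V_2^\top U_t\|_F\le\sqrt{3qk}\;\frac\eta g\cdot\frac{\eta}{\lambda_k-\lambda_{k+1}}\cdot\frac{\eta}{\lambda_k-\lambda_{2k+1}}\cdots\frac{\eta}{\lambda_k-\lambda_{(q-1)k+1}} .
$$
The theorem of [XL25] uses the smallest of these gaps in every sweep.

A few small gaps now cause only an additive cost. For example, take $k=1$, $\gamma_2=\dots=\gamma_h=h^{-2}$, and $\gamma_j=2$ for $j>h$. The theorem of [XL25] does not apply. The bounds of [LL19], for any block size, and of [GSS17] are at least of order $h\log(1/\varepsilon)$. Theorem 2.2(d) gives $O(h\log h+\log(1/\varepsilon))$.

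**Remark (No recycling).** The rate of [XL25] can be made global even with $k$ products per pass and no extra memory. In the additive case with $g>\eta$, let $S_{t+1}$ be just the leading $k$-dimensional eigenspace of $B[S_t]$. The vector $(B[S_t]-\lambda_iI)v_i=G[S_t]v_i$ has norm at most $\eta\operatorname{dist}(v_i,S_t)$. On $S_{t+1}^\perp$, the eigenvalues of $B[S_t]$ are at most $\lambda_{k+1}+\eta$. Hence
$$
\operatorname{dist}(v_i,S_{t+1})\le\frac{\eta}{g-\eta}\operatorname{dist}(v_i,S_t)\qquad(i\le k).
$$
When $g>c_0\eta$, this factor is below $1.7\,\eta/g$.

### 2.2 Recycling with Few Passes over $A$

`Greedy-EPSI` makes its products one at a time. We now group them into passes. This subsection treats the additive case.

#### 2.2.1 `Window-EPSI`

> **Algorithm 2: `Window-EPSI`.** Choose $\rho\in(0,1/8]$. Set $S_0=\{0\}$ and $w_t=16\,\eta\rho^{-1}(2\rho)^t$. For $t=0,1,\dots$:
>
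> 1. Let $\beta_1\ge\beta_2\ge\cdots$ be the eigenvalues of $B[S_t]$. Collect in $X_t$ orthonormal eigenvectors for all $\beta_j\ge\beta_k-w_t$. The first $k$ columns form the estimate $U_t$.
> 2. Compute $AX_t$ in one pass and set $S_{t+1}=S_t+\operatorname{range}(X_t)$.

**Fast computation via Nyström approximation.** Suppose $B=\hat A+\eta I$ with $\operatorname{rank}\hat A\le\ell$, and let $N=\dim S$. The range of $B[S]-\eta I$ lies in $\operatorname{range}(\hat A)+S+AS$, which has dimension at most $\ell+2N$. All eigenvectors with eigenvalue above $\eta$ lie in this space. If $\lambda_k>\eta$ and we maintain an orthonormal basis of it, a greedy step costs one product and $O(n(\ell+N)+(\ell+N)^3)$ further operations. The same small eigenproblem serves Algorithm 2 when $\lambda_k-w_0>\eta$.

#### 2.2.2 Convergence Rate of `Window-EPSI`

**Proof Sketch.** An eigenvector of $A$ inside the current window leaks into eigenvectors at spectral distance $w_s$ with amplitude proportional to $1/w_s$. Those eigenvectors belonged to an earlier window, so they are already captured to accuracy $\rho^s$. The terms $\eta\rho^s/w_s$ form a geometric series with sum $O(\rho)$. The full proof is in Appendix A.

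**Theorem 2.3 (Convergence Rate of `Window-EPSI`).** *Assume $0\preceq B-A\preceq\eta I$. For every $t\ge0$ the following hold.*

*(a) The estimate $U_t=[u_1,\dots,u_k]$, available after $t$ passes, satisfies*
$$
\|AU_t-U_t\operatorname{diag}(\beta_1,\dots,\beta_k)\|\le2\eta\rho^t,\qquad
\lambda_i-u_i^\top Au_i\le\eta(2\rho^t)^2,\qquad
g\,\|V_2^\top U_t\|\le2\eta\rho^t .
$$

*(b) The number of columns of $X_t$ is at most $\#\{j:\lambda_k-\lambda_j\le20\,\eta\rho^{-1}(2\rho)^t\}$.*

*(c) Let $\Gamma\ge200$ and $\rho=25/\Gamma$. The accuracy $2\rho^t\le\varepsilon$ is reached with at most $5+4\log(1/\varepsilon)/\log\Gamma$ passes and at most $5m(\Gamma)+4\Phi/\log\Gamma$ products.*

**Remark.** The gap does not affect the rate. It only determines how soon the block size falls to $k$. Under the assumption $g>c_0\eta$ of [XL25], and for any $\rho\le1/40$, every pass after the first two uses just $k$ products.

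## 3 Recycled EPSI as Sketch-and-Precondition

**Nyström sketches.** Let $A\succeq0$ with $\lambda_k>0$, and put $r=\sum_{j>k}\lambda_j/\lambda_k$. Let $\hat A=A\Omega(\Omega^\top A\Omega)^\dagger\Omega^\top A$, where $\Omega\in\mathbb R^{n\times\ell}$ is standard Gaussian. Then $0\preceq\hat A\preceq A$. For $\ell=2p-1\le n$ and $p\ge2$, Corollary 2.3 of [FTU23] states that
$$
\mathbb E\|A-\hat A\|\le3\lambda_p+\frac{4e^2}{p}\sum_{j\ge p}\lambda_j . \tag{6}
$$

**Corollary 3.1 (Gap-Free Rate).** *There is an absolute constant $C$ with the following property. Let $\ell\le n$ be odd with $\ell\ge\max(4k,8Cr)$. Using $O(\log n)$ extra products, one can choose $\eta$ and $\rho$ so that, with probability at least $0.89$, we have $\rho\le Cr/\ell$ and `Window-EPSI` with $B=\hat A+\eta I$ satisfies*
$$
\|AU_t-U_t\operatorname{diag}(\beta_1,\dots,\beta_k)\|\le\lambda_k\,\rho^{\,t+1}\qquad\text{for all }t .
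$$
*Pass $t$ uses at most $\#\{j:\lambda_j\ge(1-\tfrac12(2\rho)^t)\lambda_k\}\le k+2r$ products.*

*Proof.* Put $E=A-\hat A$. If $E=0$, the eigenvectors of $\hat A$ are exact, so assume $E\neq0$. Since $p\ge2k$, we have $\lambda_p\le2r\lambda_k/p$. By (6) and Markov's inequality, $\|E\|\le720\,r\lambda_k/\ell$ with probability at least $0.9$.

Take an independent uniform unit vector $x$. Put $s=\lceil\log_2(100\sqrt n)\rceil$ and $\eta=2\|E^sx\|^{1/s}$. With probability at least $0.99$, the component of $x$ along a leading eigenvector of $E$ has size at least $1/(100\sqrt n)$. In that case $\|E\|\le\eta\le2\|E\|$.

For large $C$, Weyl's inequality gives $\lambda_k/2\le\lambda_k(\hat A)\le\lambda_k$. Choose $\rho=40\eta/\lambda_k(\hat A)$. Then $\rho\le Cr/\ell\le1/8$ and $20\eta/\rho\le\lambda_k/2$. Apply Theorem 2.3, and note that at most $k+2r$ eigenvalues are at least $\lambda_k/2$. ∎

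For the same sketch, the bound of [XL25] has a factor of order $(r/\ell)\,\lambda_k/g$ and requires $\ell\gtrsim r\lambda_k/g$.

**Subspace embeddings.** Suppose $A\succ0$ and $(1-\xi)A\preceq\hat A\preceq(1+\xi)A$ with $0<\xi<1$. Put $\zeta=2\xi/(1-\xi)$. Then (2) holds with
$$
B=\frac{\hat A}{1-\xi},\qquad D=\frac{2\xi}{1-\xi^2}\hat A,\qquad\phi(x)=\zeta x .
$$
By Theorem 2.2(c), sweep $p$ contributes the factor $\zeta\lambda_{pk+1}/(\lambda_k-\lambda_{pk+1})$. The benefits of small distortion and of spectral decay multiply.

Condition (2) also holds for $-A$, with $B=-\hat A/(1+\xi)$, the same $D$, and $\phi(x)=-\zeta x$. So `Greedy-EPSI` computes the smallest singular vectors at any fixed distortion. It does not need the condition relating distortion and gap that [EPN26] uses for LOBPCG.

## 4 Lower Bounds

Fix $\eta>0$, $\varepsilon\in(0,1)$ and a profile $0=\gamma_1=\dots=\gamma_k\le\dots\le\gamma_n$. Define $\mathcal N$ by (3). An *instance* is a pair of symmetric matrices with
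$$
\|A-\hat A\|\le4\eta,\qquad\lambda_k(A)-\lambda_j(A)\ge\eta\gamma_j\quad(j>k).
$$
Adding a multiple of $I$ to both matrices makes them positive semidefinite without changing the problem.

An algorithm knows $\hat A$ and all the parameters, and makes at most $N$ adaptive products with $A$. It *succeeds* if it returns $U\in\mathbb R^{n\times k}$ with orthonormal columns such that
$$
\operatorname{tr}(U^\top AU)\ge\lambda_1+\dots+\lambda_k-k\varepsilon^2\eta . \tag{7}
$$
For $A=FF^\top$, this says that $\|F-UU^\top F\|_F^2$ is within $k\varepsilon^2\eta$ of optimal. By Theorem 2.2, `Greedy-EPSI` with $B=\hat A+\frac\eta2I$ achieves (7) with at most $2\mathcal N$ products whenever $\|A-\hat A\|\le\eta/2$.

**Theorem 4.1 (Optimality).** *Put $T=N+k$.*

*(a) Suppose a randomized algorithm succeeds with probability at least $1/2$ on every instance. If $20T\le n$, then*
$$
k\log(1/\varepsilon)\le20\,T\log\max(2,\gamma_{20T}). \tag{8}
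$$
*If $\gamma_j\ge2$ for all $j>2k$, then $T\ge\mathcal N/60$, whether or not $20T\le n$.*

*(b) For every profile, a deterministic algorithm that succeeds on every instance has $T\ge\mathcal N/102$.*

The proof is in Appendix B.

**Remark.** The assumption $g>c_0\eta$ of [XL25] implies the condition in (a). The upper and lower bounds differ by a constant factor and an additive $k$ in the count, and by a factor of 8 in the permitted sketching error. The lower bounds are worst-case over $\hat A$, and do not assume that $\hat A$ comes from a Gaussian sketch.

## 5 Conclusion

Correcting an upper approximation of $A$ with the errors already observed gives a sketch-and-precondition method that converges globally without a gap assumption. Its cost is described by the quantity $\mathcal N$, which is optimal for deterministic methods in the sense of Theorem 4.1.

We do not determine the randomized complexity when very many eigenvalues lie within $\eta$ of $\lambda_k$. In that regime, randomly started Krylov or shift-and-invert methods can use fewer than $\mathcal N$ products. Behavior in finite precision also remains to be studied.

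## A Global Convergence of `Window-EPSI`

We use a standard estimate behind the Davis–Kahan theorem [DK70].

**Lemma A.1.** *Let $M$ and $C$ be symmetric, with $M\succeq aI$. Suppose $x^\top Cx\le(a-\tau)\|x\|^2$ on the range of $Z$, where $\tau>0$. Then $\|Z\|\le\|ZM-CZ\|/\tau$.*

*Proof.* Let $x$ and $y$ be leading left and right unit singular vectors of $Z\ne0$. Then $x^\top(ZM-CZ)y=\|Z\|(y^\top My-x^\top Cx)\ge\tau\|Z\|$. ∎

*Proof of Theorem 2.3.* Scale so that $\eta=1$. Write $B_t=B[S_t]$ and $G_t=B_t-A$, and let $P_t$ be the orthogonal projector onto $S_t^\perp$. By Lemma 2.1, $G_t=P_tG_tP_t$ and $0\preceq G_t\preceq I$.

Let $\Pi_t$ be the spectral projector of $A$ for $[\lambda_k-w_t/2,\infty)$, and put $\Pi_{-1}=I$. Both $P_t$ and $\Pi_t$ decrease with $t$. We prove by induction that
$$
\|P_s\Pi_{s-1}\|\le\rho^s . \tag{9}
$$
This holds for $s=0$. Assume it for all $s\le t$.

*Step 1: a bound for nearly invariant blocks.* We claim that for every $Z$ and every symmetric $M\succeq(\lambda_k-w_t)I$,
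$$
\|P_tZ\|\le\rho^t\|Z\|+\frac\rho2\|ZM-AZ\| . \tag{10}
$$
For $s<t$ we have $w_t\le w_s/4$. Lemma A.1 with $\tau=w_s/4$ therefore gives $\|(I-\Pi_s)Z\|\le4\|ZM-AZ\|/w_s$. Now decompose
$$
I=\Pi_{t-1}+\sum_{s=0}^{t-1}\Pi_{s-1}(I-\Pi_s)
$$
and use $\|P_t\Pi_{s-1}\|\le\|P_s\Pi_{s-1}\|\le\rho^s$. The claim follows because $\sum_s4\rho^s/w_s=\frac\rho4\sum_s2^{-s}\le\rho/2$.

*Step 2: the selected block.* Write $X=X_t$ and $B_tX=XM$ with $M$ diagonal. Since $\beta_k\ge\lambda_k$, we have $M\succeq(\lambda_k-w_t)I$. Also $\|XM-AX\|=\|G_tX\|\le\|P_tX\|$. So (10) gives
$$
\|P_tX\|\le\frac{\rho^t}{1-\rho/2}\le2\rho^t . \tag{11}
$$
It follows that
$$
X^\top AX=M-X^\top G_tX\succeq M-4\rho^{2t}I\succeq M-\tfrac14w_tI .
$$
Let $b\ge k$ be the number of columns of $X$. By Cauchy interlacing, $\lambda_j\ge\beta_j-w_t/4$ for $j\le b$. Taking $j=k$ and $j=b$ gives
$$
\beta_k\le\lambda_k+\tfrac14w_t,\qquad\lambda_b\ge\lambda_k-\tfrac54w_t . \tag{12}
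$$

*Step 3: the induction step.* Let $V$ be an orthonormal eigenbasis of the range of $\Pi_t$. Then $AV=V\Lambda$ with $\Lambda\succeq(\lambda_k-w_t/2)I$. Put $Z=(I-XX^\top)V$. Since $XX^\top$ commutes with $B_t$,
$$
\|Z\Lambda-B_tZ\|=\|(I-XX^\top)G_tV\|\le\|P_t\Pi_{t-1}\|\le\rho^t .
$$
By (12), the eigenvalues of $B_t$ on $\operatorname{range}(X)^\perp$ are below $\beta_k-w_t\le\lambda_k-\frac34w_t$. Lemma A.1 gives $\|Z\|\le4\rho^t/w_t\le\rho/4$. Moreover,
$$
\|Z\Lambda-AZ\|\le\rho^t+\|G_tZ\|\le\rho^t+\|P_tZ\| .
$$
Inserting both bounds into (10) yields
$$
\|P_tZ\|\le\tfrac34\rho^{t+1}+\tfrac\rho2\|P_tZ\| ,
$$
so $\|P_tZ\|\le\rho^{t+1}$. Since $P_{t+1}X=0$, we have $P_{t+1}V=P_{t+1}P_tZ$. This proves (9) for $s=t+1$.

*Step 4: conclusions.* Inequalities (11) and (12) now hold for all $t$. The first two bounds in (a) follow from (11) and $G_t=P_tG_tP_t$. For $g>0$, the third follows from Lemma A.1 applied to $V_2V_2^\top U_t$. Part (b) is the second inequality in (12).

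For (c), note that $2\rho=50/\Gamma\le\Gamma^{-1/4}$. Pass $t$ is made only if $\varepsilon<2\rho^t$, which implies $\varepsilon<\Gamma^{1-t/4}$. This bounds the number of passes.

By (b), an index $j$ contributes to the bound for such a pass only if $\max(\gamma_j,\varepsilon)<\Gamma^{1-t/4}$. This requires $\gamma_j<\Gamma$. It holds for at most $5+4\log_+(1/\max(\gamma_j,\varepsilon))/\log\Gamma$ values of $t$. Summing over $j$ completes the proof. ∎

## B Proof of Theorem 4.1

Scale so that $\eta=1$. If $20T>n$, then $\mathcal N\le n<20T$ and there is nothing to prove. Assume $20T\le n$.

We may work in any dimension $d$ with $k<d\le n$, using the profile $\gamma_1,\dots,\gamma_d$. To see this, pad $A$ and $\hat A$ with the block $-\mu I_{n-d}$, where $\mu=\|\hat A\|+4+\gamma_n$. This gives an instance in dimension $n$. Let $U_1$ be the first $d$ rows of the output, and choose an orthonormal $U'\in\mathbb R^{d\times k}$ whose range contains that of $U_1$. Then $U_1U_1^\top\preceq U'U'^\top$ and $A+\mu I\succeq0$, so $U'$ achieves at least the same trace.

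We also let the algorithm query its $k$ output columns. It then makes at most $T$ queries, and the output lies in their span.

### B.1 Randomized algorithms

Put $d=20T$, $h=d-k\ge19T$ and $\Gamma=\max(2,\gamma_d)$. Let $J$ consist of the first $k$ columns of $I_h$. Let $W$ be a symmetric $h\times h$ matrix with independent centered Gaussian entries on and above the diagonal, of variance $2/h$ and $1/h$ respectively. Define
$$
\hat A=\begin{pmatrix}0&\sqrt\varepsilon J^\top\\ \sqrt\varepsilon J&-(\Gamma+4)I\end{pmatrix},\qquad
A=\hat A+\begin{pmatrix}0&0\\0&W\end{pmatrix}.
$$
By [DS01, Theorem II.11], $\Pr(\lambda_1(W)\ge2+\tau)\le e^{-h\tau^2/4}$. So $\|W\|\le4$ with probability at least $1-2e^{-h}$.

On this event, interlacing gives $\lambda_k\ge0$ and $\lambda_{k+1}\le-\Gamma$, so the pair is an instance. Also $\|A\|\le a:=\Gamma+9$. Finally $\lambda_1\le\varepsilon$, because the quadratic form of $A$ at $(x,y)$ is at most $2\sqrt\varepsilon\|x\|\|y\|-\Gamma\|y\|^2\le\varepsilon\|x\|^2$.

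*Each query reveals a new direction.* We can simulate the algorithm with exactly $T$ products $Wq_1,\dots,Wq_T$, where the $q_t$ are orthonormal and chosen adaptively. Let
$$
F_t=\operatorname{range}(J)+\operatorname{span}(q_1,\dots,q_t,Wq_1,\dots,Wq_{t-1}).
$$
Condition on the algorithm's randomness and the first $t-1$ answers. By orthogonal invariance and induction on $t$, the compression of $W$ to $\{q_1,\dots,q_{t-1}\}^\perp$ still has independent centered Gaussian entries with the same variances. This is the conditioning argument of [SER18].

Hence $h\operatorname{dist}(Wq_t,F_t)^2$ is conditionally $\chi^2_\nu$ with $\nu\ge h-3T\ge16h/19$. Since $\mathbb E e^{-\chi_\nu^2/2}=2^{-\nu/2}$,
$$
\Pr\big(\operatorname{dist}(Wq_t,F_t)<\tfrac12\big)\le e^{h/8}2^{-\nu/2}\le e^{-h/7}.
$$
We have $Te^{-h/7}<0.07<\frac12(1-2e^{-h})$. So there is an outcome in which $\|W\|\le4$, the algorithm succeeds, and all $T$ distances are at least $1/2$. Fix such an outcome.

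*Comparing volumes.* Write $\operatorname{vol}(Z)=\det(Z^\top Z)^{1/2}$, and let $Q$ be block diagonal with blocks $I_k$ and $[q_1,\dots,q_T]$. The last $h$ rows of $AQ$ have columns $\sqrt\varepsilon J$ and $Wq_t-(\Gamma+4)q_t$. Therefore
$$
\operatorname{vol}(AQ)\ge\varepsilon^{k/2}2^{-T}.
$$
On the other hand, (7) gives
$$
\Gamma\|V_2^\top U\|_F^2\le\sum_{i\le k}\lambda_i-\operatorname{tr}(U^\top AU)\le k\varepsilon^2 .
$$
Since $0\le\lambda_i\le\varepsilon$ for $i\le k$, we get $\|AU\|_F\le\sqrt k\,(1+a)\varepsilon$. Complete $U$ to an orthonormal basis of the range of $Q$. Hadamard's inequality and the AM–GM inequality give
$$
\operatorname{vol}(AQ)\le a^T\big((1+a)\varepsilon\big)^k .
$$
The two bounds imply $\varepsilon^{-k/2}\le(2a)^{2T}\le\Gamma^{10T}$, which is (8).

If $\gamma_j\ge2$ for all $j>2k$, then $\Gamma=\gamma_{20T}$, so $m(\Gamma)\le20T$. Also $\Phi\le2k\log(1/\varepsilon)\le40T\log\Gamma$. Thus $\mathcal N\le60T$. ∎

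### B.2 Deterministic algorithms

We use a resisting oracle in the manner of [NY83], together with an identity from the model theory of the shift [SF70], which we prove.

Let $\sigma$ be the forward shift on $\ell^2(\mathbb N_0;\mathbb R^p)$, and let $Jc=(c,0,0,\dots)$. Then $\sigma^*\sigma=I$ and $\sigma\sigma^*=I-JJ^*$. For $0<z<1$, define
$$
Rc=\sqrt{1-z^2}\,(c,zc,z^2c,\dots).
$$
This is an isometry from $\mathbb R^p$ onto $\ker(\sigma^*-z)$.

**Lemma B.1.** *Let $\mathcal K$ be a finite-dimensional $\sigma^*$-invariant space of finitely supported sequences, with orthogonal projector $P_{\mathcal K}$. Then $\Sigma=R^*(I-P_{\mathcal K})R$ has determinant $z^{2\dim\mathcal K}$.*

*Proof.* Let $K$ be an orthonormal basis of $\mathcal K$. Then $\sigma^*K=KL$ with $L$ nilpotent. We have $K^*JJ^*K=I-L^\top L$ and $R^*K=\sqrt{1-z^2}\,J^*K(I-zL)^{-1}$. Hence
$$
\begin{aligned}
(I-zL)^\top(I-K^*RR^*K)(I-zL)&=(I-zL)^\top(I-zL)-(1-z^2)(I-L^\top L)\\
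&=(zI-L)^\top(zI-L).
\end{aligned}
$$
Take determinants, using that $L$ is nilpotent and that $\det\Sigma=\det(I-K^*RR^*K)$. ∎

*Step 1: $\gamma_{2T}>2$.* Suppose not. Work in dimension $2T$ with $\hat A=0$, and answer every query with $0$. Choose an orthonormal $Y\in\mathbb R^{2T\times k}$ orthogonal to all the queries. Then $A=2YY^\top$ is an instance consistent with the answers, and $\operatorname{tr}(U^\top AU)=0$ violates (7).

Now put $d=20T$ and $\Gamma=\gamma_d>2$. Let $p$ be the number of indices $j>k$ with $\gamma_j\le1/3$. By Step 1, $k+p<2T$. Put $\Xi=3\operatorname{diag}(\gamma_{k+1},\dots,\gamma_{k+p})$, so that $0\preceq\Xi\preceq I$. Steps 2–4 prove that
$$
-\log\det(\Xi+\varepsilon^2I)\le18\,T\log\Gamma+2k\log(1/\varepsilon). \tag{13}
$$
This is trivial for $p=0$, so assume $p\ge1$.

*Step 2: the hidden operator.* Let $z=1/(\Gamma+3)$ and $\mathcal H=\ell^2(\mathbb N_0;\mathbb R^p)\oplus\mathbb R^d$. We regard $J$ and $R$ as maps into $\mathcal H$. Define
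$$
\mathcal A=\big(-z^{-1}(\sigma-z)(\sigma^*-z)-J\Xi J^*\big)\oplus(-z^{-1}I),\qquad
\hat{\mathcal A}=-z^{-1}(I-JJ^*).
$$
Their difference is $(\sigma+\sigma^*-z-J\Xi J^*)\oplus0$, which lies between $-4I$ and $2I$.

The operator $\sigma-z$ is bounded below by $1-z$, and its range is the orthogonal complement of $\operatorname{range}(R)$ in the first summand. Also $z^{-1}(1-z)^2\ge\Gamma+1$. Write $x\in\mathcal H$ as $Rc+w$ with $w\perp\operatorname{range}(R)$. Using $\|\alpha+\beta\|^2\ge\frac12\|\alpha\|^2-\|\beta\|^2$, we obtain
$$
-\langle x,\mathcal Ax\rangle\ge(\Gamma+1)\|w\|^2+\big\|\Xi^{1/2}(\sqrt{1-z^2}\,c+J^*w)\big\|^2\ge\tfrac13c^\top\Xi c+\Gamma\|w\|^2 . \tag{14}
$$

*Step 3: the oracle.* Give the algorithm $\hat A=-z^{-1}(I_d-\sum_{j\le p}e_je_j^\top)$. The oracle maintains a linear isometry $\iota$ from a subspace of $\mathbb R^d$ onto $\mathcal K\oplus\mathcal J\subset\mathcal H$, where $\mathcal K$ is as in Lemma B.1. Initially $\iota e_j=Je_j$ for $j\le p$, so $\mathcal K=\operatorname{range}(J)$ and $\mathcal J=\{0\}$. A query $x$ is handled as follows.

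1. If $x$ is outside the domain of $\iota$, map its normal direction to a new orthogonal direction in the second summand. This enlarges $\mathcal J$.
2. Let $y\in\mathcal K$ be the first component of $\iota x$. If $\sigma y\notin\mathcal K$, add $\sigma y$ to $\mathcal K$, and give the new direction a preimage orthogonal to the current domain. Invariance is preserved because $\sigma^*\sigma y=y$.
3. Now $\mathcal A\iota x\in\mathcal K\oplus\mathcal J$. Answer $\iota^{-1}\mathcal A\iota x$.

At the end, $\dim\mathcal K\le p+T\le3T$, and the domain of $\iota$ has dimension at most $p+2T\le d-k$.

*Step 4: fewer than $k$ directions remain unresolved.* Let $\Sigma$ be as in Lemma B.1. Suppose that $\Sigma-\Xi-\varepsilon^2I$ is positive definite on a $k$-dimensional subspace $C\subset\mathbb R^p$.

Let $\Delta$ be the orthogonal projector onto $(I-P_{\mathcal K})RC$. It has rank at most $k$ and vanishes on $\mathcal K\oplus\mathcal J$. Extend $\iota$ to an isometry on all of $\mathbb R^d$ whose range contains $RC$, and put
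$$
A^0=\iota^*\mathcal A\iota,\qquad A=A^0+\iota^*\Delta\iota .
$$
Both matrices reproduce all the answers. Since $\iota^*\hat{\mathcal A}\iota=\hat A$, we have $\|A-\hat A\|\le4$.

For $0\ne c\in C$,
$$
\langle Rc,(\mathcal A+\Delta)Rc\rangle=c^\top\Sigma c-(1-z^2)c^\top\Xi c>\varepsilon^2\|c\|^2 ,
$$
so $\lambda_k(A)>\varepsilon^2$. By (14) and the min–max principle, $A^0\preceq0$ and $\lambda_i(A^0)\le-\gamma_{k+i}$ for $i\le d-k$. Weyl's inequality then gives $\lambda_{k+i}(A)\le-\gamma_{k+i}$. Thus $(\hat A,A)$ is an instance.

The output lies in the span of the queries, so $\operatorname{tr}(U^\top AU)=\operatorname{tr}(U^\top A^0U)\le0$. This contradicts (7).

Consequently the pencil $(\Sigma,\Xi+\varepsilon^2I)$ has fewer than $k$ eigenvalues above $1$. Each of its eigenvalues is at most $\varepsilon^{-2}$, because $\Sigma\preceq I$. By Lemma B.1,
$$
z^{6T}\le\det\Sigma\le\varepsilon^{-2k}\det(\Xi+\varepsilon^2I).
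$$
Since $z^{-1}=\Gamma+3\le\Gamma^3$, this proves (13).

*Step 5: the count.* By Step 1, only indices $j<2T$ contribute to $\Phi$.

- Each $j\le k$ contributes $\log(1/\varepsilon)$.
- Each $j>k$ with $\gamma_j>1/3$ contributes at most $\log3$.
- Each remaining index contributes at most $\log4-\log(3\gamma_j+\varepsilon^2)$.

By (13) and (8),
$$
\Phi\le3k\log(1/\varepsilon)+2T\log4+18T\log\Gamma\le82\,T\log\Gamma .
$$
Since $m(\Gamma)\le20T$, we conclude that $\mathcal N\le102\,T$. ∎
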